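# Coalition formation with few agent types: tight trade-offs for coalition evaluations and pure dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Service and Adams showed that $n$ agents of $j$ types can be optimally assigned to $m$ tasks in time $O(n^{2j}m)$. This paper determines how far the exponent falls when a solution within a factor $\rho$ of the optimum is acceptable. We study two classes of algorithms, each containing theirs, and use no complexity assumption. For algorithms that learn about tasks only by testing coalitions, and for fixed $j$ and $\rho$, the number of tests required in the resource model is $mn^{\max\{r-1,0\}}$ up to polylogarithmic factors, where $r=\lfloor j/\binom{\lfloor\rho\rfloor+1}{2}\rfloor$. For pure $(\max,+)$ dynamic programs whose size has a fixed polynomial dependence on $m$, and for fixed $\rho>1$, the best exponent of $n$ is asymptotically $j\cdot\max_{s\ge2}(1-2^{1-s})\rho^{-s}$, where $s$ ranges over the integers. The second result holds in both the resource and service models if a constant multiple of the largest task utility may also be lost. It holds without this loss when every agent performs a single service. The upper bounds come from deterministic algorithms.

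**Keywords** Coalition formation · Task allocation · Agent types · Dynamic programming · Lower bounds

## 1 Introduction

A large fleet of robots usually contains only a few different designs. Service and Adams [14] showed that this makes coalition formation tractable. The general problem is NP-hard to approximate within $O(m^{1-\epsilon})$, but with $j$ agent types a dynamic program solves it in time $O(n^{2j}m)$. This bound is prohibitive even for moderate $j$. How much of the exponent can be saved by giving up part of the utility?

Their algorithm has two notable features. It learns about a task only through *evaluations*, which ask whether a given coalition can complete it. It is also a *pure dynamic program*: it combines utilities using only sums and maxima. This paper answers the question for each of these two classes of algorithms. The answers are given by

$$r(j,\rho)=\left\lfloor \frac{j}{\binom{\lfloor\rho\rfloor+1}{2}}\right\rfloor \quad(\rho\ge1),\qquad\qquad \varphi(\rho)=\max_{s\in\{2,3,\dots\}}\frac{1-2^{1-s}}{\rho^{s}}\quad(\rho>1).$$

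Fix $j$ and $\rho$, and write $r=r(j,\rho)$. We show that ratio $\rho$ in the resource model requires $\Omega(mn^{\max\{r-1,0\}})$ evaluations, even with randomization. A deterministic algorithm meets this bound up to polylogarithmic factors. The exponent is therefore a staircase: every ratio below 2 is as costly as an exact solution, while ratio 2 needs only about a third of the exponent. In the service model, by contrast, $O(m\log n)$ evaluations determine the whole instance.

For pure dynamic programs the trade-off is continuous. Suppose that the size depends on $m$ through a polynomial whose degree is independent of $j$. Suppose also that a constant multiple of the largest task utility may be lost in addition to the factor $\rho$. We show that the best exponent of $n$ in both models is then asymptotically $\varphi(\rho)j$. This equals $j/(2\rho^2)$ for $\rho\ge3/2$, and its form changes at each of the ratios $3/2,\ 7/6,\ 15/14,\dots$

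The additional loss can be removed when every agent performs one service. That case is the $j$-dimensional knapsack problem with total capacity $n$. For example, we obtain ratio 2 for it in time $O(n^{(1/8+\epsilon)j}m^{K})$, where $K$ depends only on $\epsilon$, and no pure dynamic program improves the constant $1/8$.

Section 2 reviews earlier work and Section 3 gives the definitions. The lower bounds are proved in Section 4 and the algorithms are presented in Section 5. Section 6 compares the two, and Section 7 concludes.

## 2 Related work

The resource model goes back to Shehory and Kraus [15], and the service model to Vig and Adams [16]. Sandholm et al. [13] proved that $2^{n-1}$ coalition structures of a characteristic function game must be searched before any guarantee is possible. Our bound on evaluations is a counterpart of theirs for typed agents and every ratio.

Agent types can be viewed as the goods of a multi-unit combinatorial auction. Krysta et al. [10] give approximation mechanisms for such auctions with a constant number of goods. Our proof of Theorem 4.1 uses two ideas from communication lower bounds for auctions: hiding information in a middle layer of bundles [12], and making every pair of bidders conflict [11].

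Lower bounds for pure dynamic programming were developed by Jerrum and Snir [7]. Jukna and Seiwert [8] extended them to approximation, and Korhonen [9] related them to treewidth. The exchange of subtrees in the proof of Theorem 4.3 is the standard tool of this area. Our contribution is the hard instances and the algorithm that matches them.

### 2.1 Service and Adams' algorithm

Service and Adams [14] process the tasks in sequence and keep a table indexed by the number of agents of each type. There are $O(n^j)$ entries per task, and each is a maximum over $O(n^j)$ coalitions. Aziz and de Keijzer [1] give a similar algorithm for coalitional games with known player types.

### 2.2 Multidimensional knapsack

The closest approximation result is due to Doron-Arad et al. [6]. For $j$-dimensional knapsack with capacities at most $n$, they obtain ratio $O(\sqrt j)$ in time $(j\log n)^{O(j^2)}$ plus a fixed polynomial. At the other extreme, the textbook exact algorithm takes time $O(n^jm)$. Our results cover the ratios between these two extremes, and they allow a task to be satisfied by many different minimal coalitions. The approximation scheme of Bringmann et al. [4] belongs to a different regime, since its exponent of $m$ grows with $j$.

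We borrow two algorithmic ideas. Rounding both a quantity and its complement comes from [6]. Exploiting slack by rounding along a balanced tree follows Chan [5]; see also [4]. We also use a partition theorem of Bollobás and Scott [2].

The running time lower bounds in [3,6] apply to all algorithms, but they assume the Exponential Time Hypothesis or a strengthening of it. Refutations of that hypothesis have recently been claimed, as reported in [4]. Nothing in this paper depends on it.

## 3 Problem description

There are $n$ agents and $m$ tasks, and task $t$ has utility $u_t\ge0$. Each agent may join at most one task.

**Definition 1** (Resource Model) Each agent holds a nonnegative vector of resources, and each task requires such a vector. A coalition satisfies a task if the sum of its vectors is at least the requirement in every coordinate.

**Definition 2** (Service Model) Each agent can perform a set of services, and each task has a list of slots labeled by services. A coalition satisfies a task if the slots can be filled by distinct members able to perform them.

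The agents have at most $j$ types, and agents of one type are identical. The input gives the number $n_c$ of agents of each type $c$. A coalition is then an integer vector $x$ with $0\le x_c\le n_c$. The set $F_t$ of coalitions that satisfy $t$ is closed under adding agents. Algorithms 5.1–5.3 use no other property of the two models.

A *solution* gives each task a coalition $x_t$ so that $\sum_t x_{t,c}\le n_c$ for all $c$. Its utility is the sum of $u_t$ over the tasks with $x_t\in F_t$. A set of tasks is *feasible* if some solution satisfies all of them. We write $\mathrm{OPT}$ for the optimal utility, and $u_{\max}$ for the largest utility of a satisfiable task. An algorithm has *ratio* $\rho$ if it always obtains at least $\mathrm{OPT}/\rho$, in expectation if it is randomized.

In a *specialist instance* each type performs a single service of its own. Equivalently, each agent holds one unit of the resource that belongs to its type. Such instances lie in both models, and each of their tasks is described by one demand vector.

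**Definition 3** (Evaluation Algorithm) An evaluation algorithm knows the agents and the utilities. It learns about the requirements of the tasks only by asking whether $x\in F_t$, for pairs $(t,x)$ of its choice. We count these evaluations in the worst case.

**Definition 4** (Pure Dynamic Program) Fix an instance except for its utilities. A pure dynamic program is a circuit whose inputs are $u_1,\dots,u_m$ and real constants, and whose gates each compute the sum or the maximum of two values. Its size is the number of gates. It is a *$(\rho,C)$-approximation* if, for all $u\ge0$,

$$\mathrm{OPT}/\rho-Cu_{\max}\ \le\ \text{output}\ \le\ \mathrm{OPT}.$$

The circuit may depend arbitrarily on the agents and on the requirements of the tasks.

Throughout, $j$, $\rho$ and $\epsilon$ are fixed, and implied constants may depend on them. The notation $\tilde O$ hides a power of $\log(nm)$ that may also depend on them. Running times count an evaluation as one step. With $p$ resources or services, it can be carried out in $O(p)$ arithmetic operations.

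## 4 Complexity results

### 4.1 Coalition evaluations

The first construction gives every pair of roles its own types to compete for. The two roles can share these agents in only one way, which the algorithm must find.

**Theorem 4.1** *Fix $j\ge1$ and $\rho\ge1$, and let $r=r(j,\rho)$. Every evaluation algorithm with ratio $\rho$ for the resource model, deterministic or randomized, makes $\Omega(mn^{\max\{r-1,0\}})$ evaluations on some instance with at most $n$ agents, $m$ tasks, $j$ types and $j$ resources.*

*Proof* All utilities will be 1. If $r\le1$, take one agent and $m$ tasks, of which only a uniformly random one is satisfiable. An algorithm making $N$ evaluations satisfies it with probability at most $(N+1)/m$. Hence $N=\Omega(m)$.

Now let $r\ge2$ and $q=\lfloor\rho\rfloor+1$. Let $B$ be the largest even integer with $jB\le n$, and put $k=rB/2$. For every pair $a<b$ of *roles* in $\{1,\dots,q\}$, create a *bundle* of $r$ types with $B$ agents each. This uses $r\binom q2\le j$ types, and each bundle has $2k$ agents.

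There is one resource for each type $c$. An agent of type $c$ holds $B+2$ units of it, every other agent in the same bundle holds $B+1$ units, and all remaining agents hold none. Suppose that a coalition takes the vector $y$ from this bundle, and let $|y|$ be its coordinate sum. Then the coalition holds $(B+1)|y|+y_c$ units of resource $c$.

Let $Z=\{z\in\{0,\dots,B\}^r:|z|=k\}$. Any choice of $r-1$ coordinates within $B/(2r)$ of $B/2$ extends to a member of $Z$, so $|Z|=\Omega(B^{r-1})$. Because $0\le y_c\le B$, a task can impose any of the following conditions on a bundle.

| Name | Requirement of each resource $c$ of the bundle | Equivalent condition |
|---|---|---|
| weak | $(B+1)k$ | $\lvert y\rvert\ge k$ |
| strong | $(B+1)(k+1)$ | $\lvert y\rvert\ge k+1$ |
| marked by $z\in Z$ | $(B+1)k+z_c$ | $\lvert y\rvert\ge k+1$ or $y=z$ |

Role $q$ has one task. Each role $a<q$ has tasks $(a,i)$ for $1\le i\le m'=\lfloor(m-1)/(q-1)\rfloor$. In the *blank* instance, for all $a<b$, the tasks of role $a$ are strong on the bundle $\{a,b\}$ and the tasks of role $b$ are weak on it. There are no other requirements. The instance with *secret* $(i,z)$ is obtained by replacing all strong conditions of the tasks $(1,i),\dots,(q-1,i)$ with conditions marked by $z$.

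In this instance two tasks of one role $a<q$ cannot both be satisfied, since they need at least $2k+1$ agents from the bundle $\{a,q\}$. The $q-1$ marked tasks and the task of role $q$ can all be satisfied: in each bundle, give $z$ to the smaller role and the other $k$ agents to the larger. Thus $\mathrm{OPT}=q$. Moreover, if tasks of roles $a<b$ are both satisfied, then the first is $(a,i)$ and it receives exactly $z$ from the bundle $\{a,b\}$.

Say that a task $(a,i)$ together with a coalition *names* $(i,z)$ if the coalition takes exactly $z$ from some bundle $\{a,b\}$ with $b>a$. An evaluation names at most $q$ secrets. A solution names at most two secrets per bundle, and so at most $q^2$ in total.

Fix the random choices of an algorithm that makes at most $N$ evaluations, and run it on the blank instance. For every secret that this run does not name, the algorithm receives the same answers, returns the same solution, and satisfies at most one task. Its expected utility on a uniformly random secret is therefore at most

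$$1+q\,\frac{qN+q^2}{m'|Z|}.$$

This must be at least $q/\rho$, which is a constant greater than 1. Hence $N=\Omega(m'|Z|)=\Omega(mn^{r-1})$. ∎

No such bound holds in the service model.

**Theorem 4.2** *For fixed $j$, in the service model, $O(m\log n)$ evaluations determine every set $F_t$, and hence an optimal solution.*

*Proof* One evaluation decides whether $F_t$ is empty. Suppose it is not. For a set $J$ of types, write $x(J)=\sum_{c\in J}x_c$. By Hall's theorem, $F_t$ is defined by lower bounds on the numbers $x(J)$. It therefore suffices to find $\min_{x\in F_t}x(J)$ for each of the $2^j$ sets $J$.

Start with all agents. For each type in $J$ in turn, use binary search to remove as many agents as possible while $t$ remains satisfied. The satisfying coalitions are the spanning sets of a transversal matroid. The remaining agents with types in $J$ thus form a basis of the matroid obtained by contracting the agents with types outside $J$. All such bases have the same size, which is the required minimum. ∎

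### 4.2 Pure dynamic programs

The next construction shares each type among $s$ roles. If a random $1/\rho$ fraction of the roles is served, all $s$ are served with probability about $\rho^{-s}$. If the served roles are then divided in half, these $s$ roles are separated with probability about $1-2^{1-s}$. The proof shows that a program must remember an exact count for every such type.

**Theorem 4.3** *For all $\rho>1$, $C\ge0$ and $\epsilon>0$ there is a $j_0$ with the following property. For every $j\ge j_0$ there are specialist instances with at most $j$ types, arbitrarily large $n$ and $m\le n^{\epsilon j}$, on which every pure dynamic program that is a $(\rho,C)$-approximation has size at least $n^{(\varphi(\rho)-\epsilon)j}$.*

*Proof* We may assume that $\epsilon<\varphi(\rho)$. Let $s$ attain the maximum that defines $\varphi(\rho)$. Choose $q$ so large that $s/q<\epsilon$, that $k=\lceil q/\rho-C\rceil\ge s$, and that

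$$(1-2^{1-s})\binom ks\Big/\binom qs\ \ge\ \varphi(\rho)-\epsilon/3.$$

Let $j\ge j_0=3\binom qs/\epsilon$ and $h=\lfloor j/\binom qs\rfloor$. Then

$$N:=h(1-2^{1-s})\binom ks\ \ge\ (\varphi(\rho)-2\epsilon/3)\,j. \tag{1}$$

*The instance.* There are $q$ roles. For each set of $s$ roles, create $h$ types that are *shared* by those roles. Each type has $sB$ agents, where $B$ is a large integer. A role has one task for every way of demanding between 1 and $2B-1$ agents of each type that it shares. These tasks demand nothing else. A role shares at most $js/q$ types, so $m\le q(2B)^{js/q}$. Since $B\le n\le jsB$, we have $m\le n^{\epsilon j}$ for large $B$.

Select one task from each role at random, as follows. Independently for each type, draw independent uniform values $w_1,\dots,w_s\in\{1,\dots,B\}$ and put $w_{s+1}=w_1$. The $i$-th role that shares the type demands $B+w_i-w_{i+1}$ of its agents. Two properties follow.

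1. The $s$ demands for a type sum to exactly $sB$. In particular, the selected tasks form a feasible set.
2. The total demand of a nonempty proper subset of these $s$ roles takes any given value with probability at most $1/B$. This is because some $w_i$ occurs in it with coefficient $\pm1$.

*Parse trees.* Consider a $(\rho,C)$-approximation. We may set all its constants to zero. To see this, multiply the utilities by $\lambda$, divide the output by $\lambda$, and let $\lambda\to\infty$.

A *parse tree* is obtained by unfolding the circuit from its output, keeping both inputs of each sum gate and one input of each maximum gate. Let $a_t$ be the number of its leaves labeled $u_t$. The output is the maximum of $\sum_t a_tu_t$ over all parse trees, so each of these sums is at most $\mathrm{OPT}$ for every $u\ge0$. Taking $u$ to be a unit vector gives $a_t\le1$. Taking $u=a$ then shows that the tasks in any parse tree form a feasible set.

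Given a selection $\omega$, assign utility 1 to its tasks and 0 to all others. Then $\mathrm{OPT}=q$, so some parse tree contains at least $k$ selected tasks. Fix such a tree, and let $S$ be the set of their roles.

Descend from the root as long as some child contains more than half of these $|S|$ tasks. Since $|S|\ge2$, the descent ends at a sum gate $v$. Let $S_1$ and $S_2$ be the roles whose selected tasks lie in its two subtrees, and let $S_0=S\setminus(S_1\cup S_2)$. Each of the three parts has size at most $|S|/2$. Call $(v,S_0,S_1,S_2)$ the *pattern* of $\omega$.

A type is *split* if all the roles that share it lie in $S$, but not all in one part. We have

$$\sum_{i=0}^2\binom{|S_i|}s\le\binom{|S|}s\sum_{i=0}^2\left(\frac{|S_i|}{|S|}\right)^s\le2^{1-s}\binom{|S|}s,$$

so at least $N$ types are split.

*Exchanging subtrees.* Let $\omega$ and $\omega'$ have the same pattern. Each of their parse trees consists of two subtrees below $v$ and a remainder. Taking each of these three pieces from either tree gives another parse tree. Hence, for each $i$, the tasks selected by $\omega'$ on $S_i$ and by $\omega$ on $S\setminus S_i$ form a feasible set.

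By property 1, the demand of $S_i$ for a split type is therefore no larger under $\omega'$ than under $\omega$. By symmetry the two demands are equal. For each split type, some $S_i$ contains a nonempty proper subset of its roles. Property 2 and independence now show that any one pattern has probability at most $B^{-N}$.

Each gate occurs in at most $4^q$ patterns, so there are at least $4^{-q}B^N$ gates. By (1), this exceeds $n^{(\varphi(\rho)-\epsilon)j}$ for large $B$. ∎

## 5 Algorithms for a bounded number of agent types

Both algorithms use the agents of abandoned tasks to pay for rounding errors. We first describe the dynamic program that they share.

### 5.1 Dynamic programming with rounded tables

Place some or all of the tasks at the leaves of a binary tree. Let $H$ be the number of nodes on a longest path from the root to a leaf. Give each node $v$ and type $c$ a set $G_{v,c}\subseteq\{0,\dots,n_c\}$, and put $G_v=\prod_cG_{v,c}$.

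**Algorithm 5.1** Rounded Dynamic Program

```
1: for each leaf t and each y in G_t do
2:    Table_t[y] ← u_t if y ∈ F_t, and 0 otherwise
3: for each internal node v with children v', v'', bottom up, do
4:    for each pair of defined entries Table_v'[y'], Table_v''[y''] do
5:       if G_v contains a vector that is at least y' + y'' then
6:          let y be the least such vector
7:          Table_v[y] ← max(Table_v[y], Table_v'[y'] + Table_v''[y''])
8: return the largest entry at the root, or 0 if there is none
```

Undefined entries are left out of maxima. Which entries are defined does not depend on the utilities, so this is a pure dynamic program. A leaf $t$ costs $\tilde O(|G_t|)$, and an internal node costs $\tilde O(|G_{v'}||G_{v''}|)$. By induction, $\mathrm{Table}_v[y]$ is attained by a solution that uses at most $y$ agents on the tasks below $v$. The returned value is thus attained by a solution, which can be recovered by backtracking.

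The *trace* of a solution is defined from the leaves upward. At a leaf $t$, round $x_t$ up to $G_t$. At an internal node $v$, add the vectors of the two children and round up to $G_v$. If all these roundings are possible, the algorithm returns at least the utility that the solution earns on the tasks in the tree.

We round to the following grids. Let $\gamma\le1$ and $\tau\ge1$ be powers of two, with $\tau=\infty$ allowed. The *step* of an integer $y\ge0$ is the largest power of two that is at most $\max\{1,\gamma\min\{y,\tau\}\}$. Let $\Gamma(\gamma,\tau)$ be the set of nonnegative integers divisible by their step. The step is constant on each interval $[2^i,2^{i+1})$ and divides $2^i$. This gives two facts.

- **(G1)** Rounding $y$ up or down to $\Gamma(\gamma,\tau)$ changes it by at most $\gamma\min\{y,\tau\}$.
- **(G2)** A subinterval of $[0,n]$ of length $W$ contains $O(\gamma^{-1}(\log(2n)+W/\tau))$ points of $\Gamma(\gamma,\tau)$.

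Fix a type, and let $P_v$ be the number of its agents that a solution uses below $v$. Suppose that each rounding multiplies its argument by at most $1+\gamma$, where $\gamma\le1/(2H)$. Then the number being rounded at $v$ is at most

$$(1+\gamma)^HP_v\le2P_v. \tag{2}$$

### 5.2 Counting few types exactly

Put $g=\lfloor\rho\rfloor$, $r=r(j,\rho)$ and $\eta=1/(9j)$. Use a balanced tree on all the tasks, and let $\gamma$ be the largest power of two that is at most $\eta/(6H)$.

**Algorithm 5.2** Coalition Formation With $r$ Exact Types

```
1: for each set E of r types do
2:    for c ∈ E, set G_{v,c} ← {0, ..., n_c} at every node v
3:    for c ∉ E, set G_{v,c} ← {y ∈ {0, ..., n_c} : y or n_c − y is in Γ(γ, ∞)}
4:    run Algorithm 5.1
5: return the best result
```

The analysis rests on a bound of Bollobás and Scott [2]. We include a proof because we need it for graphs with parallel edges.

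**Lemma 5.1** *If a loopless multigraph has fewer than $(r+1)\binom{g+1}2$ edges, its vertices can be partitioned into $g$ possibly empty classes, each spanning at most $r$ edges.*

*Proof* Use induction on $g$, the case $g=1$ being immediate. Take a partition into $g$ classes with the fewest edges inside classes. Every vertex then has at least as many edges to each other class as to its own.

Suppose that a class $V_1$ spans more than $r$ edges. Choose a minimal $W\subseteq V_1$ that spans $e\ge r+1$ edges, and delete one vertex from it to obtain $W'$. Then $W'$ spans at most $r$ edges and meets all $e$ edges of $W$. It therefore sends at least $(g-1)e$ edges outside $V_1$, and so meets at least $g(r+1)$ edges in total.

Fewer than $(r+1)\binom g2$ edges remain after $W'$ is deleted. Use $W'$ as one class and apply induction to the rest. ∎

**Lemma 5.2** *There are a solution of utility at least $\mathrm{OPT}/g$ and a set $E$ of $r$ types such that every type $c\notin E$ has a task $a_c$ with*

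$$x_{a_c,c}+(1+\eta)\sum_{t\ne a_c}x_{t,c}\le n_c. \tag{3}$$

*Proof* The cases $g=1$, where $r=j$, and $m=1$ are trivial. Otherwise take an optimal solution. Let $a_c$ and $b_c$ be distinct tasks that use the most and the second most agents of type $c$. Put $R_c=\sum_{t\ne a_c}x_{t,c}$.

Let $V$ be the set of all tasks $a_c$ and $b_c$, so that $|V|\le2j$. If $x_{b_c,c}\ge\eta R_c$, represent $c$ by an edge $a_cb_c$. Otherwise call $c$ *diffuse*. There are at most $j<(r+1)\binom{g+1}2$ edges, so Lemma 5.1 partitions $V$ into $g$ classes that each span at most $r$ of them.

For a diffuse type $c$, the tasks outside $V$ use at least $(1-2j\eta)R_c=7R_c/9$ agents. Give these tasks independent uniform signs, and put $\Delta_c=\sum_{t\notin V}\pm x_{t,c}$. Then

$$\mathbb E\sum_{c\text{ diffuse}}\frac{\Delta_c^2}{R_c^2}=\sum_{c\text{ diffuse}}\ \sum_{t\notin V}\frac{x_{t,c}^2}{R_c^2}\le j\eta=\frac19.$$

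Some choice of signs thus has $|\Delta_c|\le R_c/3$ for all diffuse $c$. Add the positive tasks to the first class and the negative tasks to the second. Each of these two classes now uses at least $2R_c/9\ge\eta R_c$ agents of every diffuse type $c$.

Keep the class of greatest utility, and give no agents to the other tasks. Let $E$ contain the types whose edges lie inside the kept class, padded to size $r$. For each $c\notin E$, the abandoned tasks used at least $\eta R_c$ agents. Indeed, if $c$ is diffuse, one of the first two classes was abandoned, and otherwise $a_c$ or $b_c$ was. The kept tasks other than $a_c$ use at most $R_c$ agents, so (3) follows. ∎

**Theorem 5.3** *Fix $j$ and $\rho\ge1$, and let $r=r(j,\rho)$. In both models, Algorithm 5.2 has ratio $\lfloor\rho\rfloor$ and can be run with $\tilde O(mn^{\max\{r-1,0\}})$ evaluations. It is a pure dynamic program with running time $\tilde O(mn^{2r})$. If $\rho$ is not an integer, a variant that is not pure has ratio $\rho$, the same bound on evaluations, and running time $\tilde O(mn^r)$.*

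*Proof* We show that the solution of Lemma 5.2 has a trace when its set $E$ is chosen. Types in $E$ are not rounded. For $c\notin E$, the set $G_{v,c}$ contains $n_c$. By (G1), any $y\le n_c$ can be rounded up to this set with error at most $\gamma\min\{y,n_c-y\}$.

Put $\beta=n_c-x_{a_c,c}$. By (3), the tasks other than $a_c$ use at most $\beta/(1+\eta)$ agents of type $c$. At least $\eta\beta/2$ agents are therefore unused.

Consider the roundings in bottom-up order. Each node on the path from $a_c$ to the root has error at most $\gamma\beta$. By (2), any other node $v$ has error at most $2\gamma P_v$, and these errors sum to at most $2\gamma H\beta$. The accumulated error is thus always at most $3\gamma H\beta\le\eta\beta/2$. It follows that the next number to be rounded never exceeds $n_c$. The trace exists, which proves the ratio.

By (G2), each table has $\tilde O(n^r)$ entries, and this gives the running time. If $r\ge1$, fill a leaf table by fixing all coordinates except one in $E$ and using binary search on that coordinate. This takes $\tilde O(n^{r-1})$ evaluations per task. If $r=0$, evaluate all $\tilde O(1)$ entries.

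For the variant, choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2\ge g/\rho$. Discard the unsatisfiable tasks, and round the utilities down to integer multiples of $\epsilon u_{\max}/(gm)$. This loses at most $\epsilon\,\mathrm{OPT}/g$.

At each node store the set of attainable pairs $(y,w)$, where $w$ is the utility in these units. Round $w$ down to $\Gamma(\gamma',\infty)$ at every node, where $\gamma'$ is the largest power of two that is at most $\epsilon/H$. This retains a fraction $(1-\gamma')^H\ge1-\epsilon$ of the utility.

There are $\tilde O(1)$ choices for $w$ and the coordinates outside $E$. For each pair of such choices at the two children, merging is a Boolean convolution in the $r$ exact coordinates. The fast Fourier transform computes it in time $\tilde O(n^r)$. ∎

### 5.3 Counting each type to the precision it needs

The second algorithm chooses a separate precision for each type. It also restricts each count to a short interval at one end of $[0,n_c]$.

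Fix $\rho>1$ and $\epsilon>0$. Near any point of $(1,\infty)$, the function $\varphi$ is a maximum of finitely many continuous functions, so it is continuous. Choose the following constants in order:

- a dyadic rational $\theta\in(1/\rho,1)$ with $\varphi(1/\theta)\le\varphi(\rho)+\epsilon$;
- a positive integer $s_0$ with $\theta^{s_0}\le\epsilon$;
- an integer $M\ge s_0/\epsilon$ such that $M'=M/\theta$ is a power of two;
- $\delta=\epsilon^2/(10Ms_0)$.

None of these depends on $j$. Further, let $i_0$ be the least power of two that is at least $40j/(1-\theta)$. Put $Q=i_0+4/(1-\theta)$ and $L=\lfloor\log_2n\rfloor+1$.

Let $\mathcal H$ be a $2s_0$-wise independent family of uniform colorings of the tasks with colors $1,\dots,M'$. Polynomials of degree less than $2s_0$ over a field of characteristic two give such a family of size $O(m^{2s_0})$.

For a coloring, let $A_i$ be the set of tasks of color $i$. Build a balanced tree on each nonempty set among $A_1,\dots,A_M$, and join these trees one at a time in that order. Let $v_i$ be the node, if any, at which $A_i$ is joined to the earlier sets. The whole tree has $H=O(\log(2m))$. Let $\gamma$ be the largest power of two that is at most $1/(4HQ)$.

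**Algorithm 5.3** Coalition Formation With Variable Precision

```
1: for each coloring in ℋ do
2:    for each choice of powers of two 1 ≤ τ_c ≤ μ_{i,c}, ν_{i,c} ≤ 2^L
         that satisfies (4) for all i ≤ M, and each choice of intervals
         I_{i,c} ∈ { [0, (Q+1)ν_{i,c}], [n_c − (Q+1)ν_{i,c}, n_c] } do
3:       for v in the tree of A_i:  G_{v,c} ← Γ(γ,τ_c) ∩ [0,n_c] ∩ [0,(Q+1)μ_{i,c}]
4:       for v = v_i:               G_{v,c} ← Γ(γ,τ_c) ∩ [0,n_c] ∩ I_{i,c}
5:       run Algorithm 5.1
6: return the best result
```

The condition in line 2 is

$$\sum_c\log_2\frac{\mu_{i,c}}{\tau_c}\le7\epsilon jL,\qquad \sum_c\log_2\frac{\nu_{i,c}}{\tau_c}\le(\varphi(\rho)+7\epsilon)jL. \tag{4}$$

To analyze the algorithm, fix a nonempty feasible set $S$ with total utility $U$ and largest utility $u^*$. Take a solution that satisfies $S$. Give its unused agents to any task, so that $\sum_tx_{t,c}=n_c$ for all $c$. Define $jL$ *level sets*, counted with multiplicity, by

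$$E_{c,\ell}=\{t:x_{t,c}\ge2^\ell\},\qquad 0\le\ell<L.$$

A level set is *small* if it has at most $s_0$ members. A task is *busy* if it lies in more than $\delta jL$ small level sets, so at most $s_0/\delta$ tasks are busy.

Given a coloring, *drop* the busy tasks and the tasks of color greater than $M$, and *keep* the others. Let $\sigma_c$ be the number of agents of type $c$ that the dropped tasks used. A level set is *intact* if it contains no dropped task. It *crosses* $i$ if it contains a task of color at most $i$ and a task of color greater than $i$.

**Lemma 5.4** *Let $C=s_0/\delta+5/(4(\theta-1/\rho))$. Some coloring in $\mathcal H$ has all of the following properties.*

1. *The kept tasks of $S$ have utility at least $U/\rho-Cu^*$.*
2. *For every $i\le M$, at most $7\epsilon jL$ intact level sets meet $A_i$, and at most $(\varphi(\rho)+7\epsilon)jL$ intact level sets cross $i$.*
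3. *For every type $c$ and integer $\tau\ge\sigma_c$, we have $\sum_t\min\{x_{t,c},\tau\}\le Q\tau$.*

*Proof* Choose the coloring at random. We exclude four events, each of probability at most $1/5$.

First, the utility of the tasks of $S$ with color at most $M$ has mean $\theta U$ and variance at most $u^*U$. By Chebyshev's inequality, except with probability $1/5$ it is at least

$$\theta U-\sqrt{5u^*U}\ \ge\ \frac U\rho-\frac{5u^*}{4(\theta-1/\rho)}.$$

Removing the busy tasks gives property 1.

Second, a level set that is not small is intact with probability at most $\theta^{s_0}\le\epsilon$. By Markov's inequality, except with probability $1/5$ at most $5\epsilon jL$ such sets are intact.

Third, consider a level set of size $1\le s\le s_0$ with no busy task. It meets $A_i$ with probability at most $s_0/M\le\epsilon$. It is intact and crosses $i$ with probability

$$\theta^s\bigl(1-(i/M)^s-(1-i/M)^s\bigr)\le\theta^s(1-2^{1-s})\le\varphi(\rho)+\epsilon.$$

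Each such set intersects at most $s_0\delta jL$ small level sets, and the colors of two disjoint small sets are independent. For each $i$, the number of these sets that meet $A_i$ thus has variance at most $s_0\delta(jL)^2$. The same holds for the number that are intact and cross $i$. The probability that any of these $2M$ counts exceeds its mean by more than $\epsilon jL$ is at most $2Ms_0\delta/\epsilon^2=1/5$. Together with the second step, this gives property 2.

Fourth, for each type $c$, order the tasks by decreasing $x_{t,c}$. By Chebyshev's inequality, the probability that fewer than $(1-\theta)i/2$ of the first $i$ tasks have color greater than $M$ is at most $4/((1-\theta)i)$. Summing over all types and all powers of two $i\ge i_0$ gives at most $8j/((1-\theta)i_0)\le1/5$.

Outside this event, every prefix of length $i\ge i_0$ contains at least $(1-\theta)i/4$ dropped tasks. Hence, for every $k\ge1$,

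$$|\{t:x_{t,c}\ge k\}|\le i_0+\frac4{1-\theta}\,|\{t\text{ dropped}:x_{t,c}\ge k\}|.$$

Summing over $k=1,\dots,\tau$ gives $\sum_t\min\{x_{t,c},\tau\}\le i_0\tau+4\sigma_c/(1-\theta)\le Q\tau$. ∎

**Theorem 5.5** *For all $\rho>1$ and $\epsilon>0$ there are constants $C$ and $K$, independent of $j$, with the following property. In both models and for every fixed $j$, Algorithm 5.3, run with $\epsilon/15$ in place of $\epsilon$, is a pure dynamic program of size and running time $O(n^{(\varphi(\rho)+\epsilon)j}m^K)$. For every nonempty feasible set $S$ it returns utility at least*

$$\frac1\rho\sum_{t\in S}u_t-C\max_{t\in S}u_t.$$

*In particular, it is a $(\rho,C)$-approximation.*

*Proof* We analyze the algorithm as written, and rescale $\epsilon$ at the end. Take the coloring of Lemma 5.4, and withdraw the agents of the dropped tasks. By property 1, it suffices to show that the resulting solution has a trace for some choice in line 2.

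*Rounding errors.* Fix a type $c$, and let $\tau_c$ be the least power of two, at least 1, that is greater than $\sigma_c$. First form the trace using the whole grid $\Gamma(\gamma,\tau_c)$ at every node. Let $Y_v$ be its value at $v$, and let $P_v$ be the true usage below $v$. By (G1) and (2), the error made at $v$ is at most

$$2\gamma\min\{P_v,\tau_c\}\le2\gamma\sum_{t\text{ below }v}\min\{x_{t,c},\tau_c\}.$$

By property 3, the errors at all nodes sum to at most $2\gamma HQ\tau_c\le\tau_c/2$. If $\sigma_c\ge1$, this is at most $\sigma_c$. If $\sigma_c=0$, the sum is an integer that is at most $1/2$, and so it is zero. In both cases

$$P_v\le Y_v\le P_v+\sigma_c\le n_c. \tag{5}$$

*Intervals.* For a set $A$ of tasks, let $\mu_c(A)$ be the least power of two that is at least $\tau_c$ and exceeds $x_{t,c}$ for every kept $t\in A$. By property 3, the kept tasks of $A$ use at most $Q\mu_c(A)$ agents of type $c$. Put $A_{\le i}=A_1\cup\dots\cup A_i$ and $A_{>i}=A_{i+1}\cup\dots\cup A_M$. Choose

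$$\mu_{i,c}=\mu_c(A_i),\qquad \nu_{i,c}=\min\{\mu_c(A_{\le i}),\mu_c(A_{>i})\}.$$

By (5), we have $Y_v\le(Q+1)\mu_{i,c}$ throughout the tree of $A_i$. If $\nu_{i,c}=\mu_c(A_{\le i})$, then likewise $Y_{v_i}\le(Q+1)\nu_{i,c}$. Otherwise, recall that every agent was assigned to a dropped task, a kept task of $A_{\le i}$, or a kept task of $A_{>i}$. Therefore

$$n_c\ge Y_{v_i}\ge P_{v_i}\ge n_c-\sigma_c-Q\mu_c(A_{>i})\ge n_c-(Q+1)\nu_{i,c}.$$

For the appropriate choice of the intervals $I_{i,c}$, every $Y_v$ lies in $G_{v,c}$. Restricting the grids therefore leaves the trace unchanged.

*Condition (4).* Suppose that $\tau_c\le2^\ell<\mu_c(A)$. Every dropped task used at most $\sigma_c<2^\ell$ agents of type $c$, so $E_{c,\ell}$ is intact. By the minimality of $\mu_c(A)$, it also meets $A$.

Thus $\log_2(\mu_{i,c}/\tau_c)$ is at most the number of intact level sets of type $c$ that meet $A_i$. Similarly, $\log_2(\nu_{i,c}/\tau_c)$ is at most the number that cross $i$. Property 2 now gives (4).

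*Cost.* Line 2 has $\tilde O(1)$ choices. By (G2), (4) and $2^L\le2n$, each table in the tree of a set $A_i$ has $\tilde O(n^{7\epsilon j})$ entries. Each table at a node $v_i$ has $\tilde O(n^{(\varphi(\rho)+7\epsilon)j})$ entries. Every merge involves at most one table of the second kind. The total cost is

$$\tilde O\bigl(m^{2s_0+1}n^{(\varphi(\rho)+14\epsilon)j}\bigr)=O\bigl(m^{2s_0+2}n^{(\varphi(\rho)+15\epsilon)j}\bigr).$$

Replacing $\epsilon$ by $\epsilon/15$ completes the proof. ∎

For specialists, the usual enumeration of the most valuable tasks removes the additive term.

**Theorem 5.6** *For all $\rho>1$ and $\epsilon>0$ there is a $K$, independent of $j$, such that specialist instances with a fixed number $j$ of types can be solved with ratio $\rho$ by a pure dynamic program in time $O(n^{(\varphi(\rho)+\epsilon)j}m^K)$.*

*Proof* Choose $\rho'\in(1,\rho)$ with $\varphi(\rho')\le\varphi(\rho)+\epsilon/2$. Let $C$ be the constant of Theorem 5.5 for $\rho'$ and $\epsilon/2$, and put $k=\lceil C/(1/\rho'-1/\rho)\rceil$.

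For each feasible set $A$ of at most $k$ tasks, remove these tasks and the agents that they demand. Apply Theorem 5.5 to what remains, and add the utility $u(A)$ of $A$. Return the best result.

An optimum with at most $k$ tasks is found directly. Otherwise let $A$ consist of the $k$ most valuable tasks of an optimum. Each of its other tasks has utility at most $\mathrm{OPT}/k$, so the result is at least

$$u(A)+\frac{\mathrm{OPT}-u(A)}{\rho'}-\frac{C\,\mathrm{OPT}}k\ \ge\ \frac{\mathrm{OPT}}\rho.$$

The enumeration multiplies the cost by $O(m^k)$. ∎

## 6 Comparison of the bounds

Theorems 4.1 and 5.3 determine the number of evaluations in the resource model up to polylogarithmic factors, for all fixed $j$ and $\rho$. In particular, $\tilde O(m)$ evaluations suffice if and only if $j<\lfloor\rho\rfloor(\lfloor\rho\rfloor+1)$.

For pure dynamic programs, call $\alpha$ *achievable at ratio $\rho$* if there are constants $C$ and $K$ such that, for every sufficiently large fixed $j$, all instances with at most $j$ types have $(\rho,C)$-approximations of size $O(n^{\alpha j}m^K)$.

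**Theorem 6.1** *For every $\rho>1$, the infimum of the achievable $\alpha$ is $\varphi(\rho)$ in both the resource and service models. For specialist instances the same holds when $C=0$ is required.*

*Proof* Theorems 5.5 and 5.6 give the upper bounds. If $\alpha$ is achievable with constants $C$ and $K$, Theorem 4.3 gives $\varphi(\rho)-\epsilon\le\alpha+K\epsilon$ for every $\epsilon>0$. ∎

In the definition of $\varphi$, the term for $s+1$ exceeds the term for $s$ exactly when $\rho<(2^s-1)/(2^s-2)$. Table 1 lists some values.

**Table 1** Optimal exponents of $n$. The second column assumes $j\ge10$. The third is asymptotic in the sense of Theorem 6.1.

| Ratio $\rho$ | Evaluations, resource model | Pure dynamic programs | Maximizing $s$ |
|---|---|---|---|
| 1.1 | $j-1$ | $\approx0.598j$ | 4 |
| 1.25 | $j-1$ | $0.384j$ | 3 |
| 1.5 | $j-1$ | $2j/9$ | 2 and 3 |
| 2 | $\lfloor j/3\rfloor-1$ | $j/8$ | 2 |
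| 3 | $\lfloor j/6\rfloor-1$ | $j/18$ | 2 |
| 4 | $\lfloor j/10\rfloor-1$ | $j/32$ | 2 |

Algorithm 5.3 is itself an evaluation algorithm, yet $\varphi(\rho)<1/\binom{\lfloor\rho\rfloor+1}2$ for every $\rho>1$. There is no contradiction, because an optimum in Theorem 4.1 has at most $\lfloor\rho\rfloor+1$ tasks. The comparison shows that, for large $j$, no evaluation algorithm for the resource model can attain the exponent of Theorem 5.5 without its additive term.

## 7 Conclusions

This paper has determined how far approximation can reduce the cost of Service and Adams' algorithm within two classes of algorithms. In the resource model, the exponent for evaluations drops only at integer ratios. For pure dynamic programs it follows the curve $\varphi(\rho)j$, asymptotically in $j$ and for a fixed polynomial dependence on $m$. The second statement holds in both models when an additive loss of $O(u_{\max})$ is allowed, and for specialists without that loss.

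The lower bounds are unconditional, but they do not apply to arbitrary algorithms that read the task requirements. The hidden constants and logarithmic factors in the algorithms are large, and we make no claim about their practical speed. For pure dynamic programs on general instances with no additive loss, our results place the asymptotic exponent between $\varphi(\rho)j$ and $2r(j,\rho)$. Both are of order $j/\rho^2$ for large $j$, and the exact constant remains open.
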